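# A Short Proof That TTSP Graph Languages Are Polynomial Time Inferable from Positive Data

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A TTSP term graph is a two-terminal series parallel graph in which some edges are variables, each standing for an arbitrary TTSP graph. Takami, Suzuki, Uchida and Shoudai showed that the class $\mathcal{L}_{\mathcal{TTSP}}$ of languages of such patterns is polynomial time inductively inferable from positive data. Their proof passes through an auxiliary class of tree patterns, and its last step assumes infinitely many edge labels. We give a short direct proof that works for every nonempty alphabet, finite or infinite. Firstly, we describe membership in terms of series and parallel factors, which yields a matching algorithm. Secondly, we deduce from the same description that one depth-first greedy pass finds a minimal language containing a given sample. Both algorithms meet the time bounds stated in the original paper.

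***key words:*** *inductive inference, positive data, series parallel graph, minimal language problem*

## 1. Introduction

This paper concerns the learning of patterns in two-terminal series parallel (TTSP) graphs from positive examples. These graphs, which model electrical networks and schedules, are built from single edges by series and parallel composition. Takami et al. [10] introduced TTSP term graphs as patterns over them, and showed that the resulting class $\mathcal{L}_{\mathcal{TTSP}}$ of languages is polynomial time inductively inferable from positive data. Our purpose is to give a simpler proof of their theorem.

Like [10], we follow the framework of Angluin [1], [2] and Shinohara [8], in which the work lies in solving two problems: membership, and the minimal language (MINL) problem. For membership, [10] defines partially-ordered term trees with their own notion of substitution, develops a matching algorithm for them based on correspondence sets, and transfers it to graphs by two further lemmas. For MINL, it finds the shape of the pattern in one phase and the labels in another. The analysis converts language inclusion into the existence of a substitution. For that step the alphabet, declared finite in [10, Sect. 2], is assumed infinite in [10, Sect. 5].

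Our proof needs neither the second class of patterns nor the conversion. Firstly, we observe that a graph matches a pattern exactly when its factors can be distributed among the factors of the pattern (Lemma 2). This solves the membership problem. Secondly, we refine a pattern depth first: we split a variable into as many factors as possible, and finish each factor before starting the next. Minimality then follows from Lemma 2 and the pigeonhole principle, whatever the size of the alphabet.

Several ingredients come from earlier work. The decomposition of TTSP graphs is classical [11]. Bipartite matching was applied to linear associative-commutative patterns by Benanav et al. [4], and it is also used in [10]. Greedy refinement is a standard method for MINL problems [3], and our elementary refinements are those of [10]. The closest model for Sect. 5 is Shinohara's algorithm for string patterns [8], which takes the longest possible row of variables and fixes its positions from left to right. We apply that idea recursively. The usual analysis of his algorithm (see [7]) examines the first position at which a competing pattern differs, as we do, but it too converts inclusion into substitution. The counting argument of Lemma 4 replaces this step and handles unordered factors. Infinitely many labels were also assumed for unordered term trees in [9].

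Section 2 fixes notation, and Sect. 3 reduces the theorem to the two problems. These are solved in Sects. 4 and 5. Section 6 concludes.

## 2. Preliminaries

Let $\Lambda$ be a nonempty, finite or countably infinite, set of *edge labels*. In time bounds, comparing two labels counts as one step.

**Definition 1:** *TTSP term graphs*, or simply *term graphs*, are the directed multigraphs with a source and a sink generated by the following rules.

1. A single edge from the source to the sink is a term graph. It either carries a label $a\in\Lambda$ or is a *variable*.
2. If $f$ and $g$ are disjoint term graphs, then so are their *series composition* $f*g$, which identifies the sink of $f$ with the source of $g$, and their *parallel composition* $f/\!/g$, which identifies the two sources and the two sinks.

A *TTSP graph* is a term graph without variables. The set of TTSP graphs is denoted by $\mathcal{TTSP}$.

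**Definition 2:** The *language* $L(g)$ consists of the graphs obtained from $g$ by replacing each variable, independently of the others, with a TTSP graph whose source and sink are identified with the tail and head of that variable. We put $\mathcal{L}_{\mathcal{TTSP}}=\{L(g)\mid g \text{ is a term graph}\}$.

In [10], independence is expressed by giving the variables distinct names. The names play no other role, so we write every variable as $x$. We write $a$ for a single edge labeled $a$, and $|g|$ for the number of edges of $g$, including variables. Isomorphic term graphs are regarded as equal. Both compositions are associative, and $/\!/$ is commutative. The symbol $\circ$ stands for either of them. By Definition 2,

$$L(a)=\{a\},\qquad L(x)=\mathcal{TTSP},\qquad L(f\circ g)=\{F\circ G\mid F\in L(f),\ G\in L(g)\}. \tag{1}$$

A term graph is *$\circ$-prime* if it is not of the form $f\circ f'$. Every term graph can be written as $g=g_1\circ\cdots\circ g_r$ with $r\ge1$ and all $g_i$ $\circ$-prime. We call $g_1,\dots,g_r$ the *$\circ$-factors* of $g$.

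The factors are unique, up to order when $\circ=/\!/$. We recall why. A series composition has an inner vertex lying on all source–sink paths, whereas a single edge or a parallel composition has none. Hence no graph is a composition of both kinds, and the $*$-factors of $g$ are the pieces obtained by cutting $g$ at all such vertices. Moreover, every edge lies on a source–sink path, so a series composition stays in one piece when cut at its source and sink. Hence the $/\!/$-factors of $g$ are the pieces obtained by cutting $g$ at its source and sink.

We shall use two consequences of (1).

- **(P1)** If $G\in L(g)$, then $|g|\le|G|$ and every edge label of $g$ occurs in $G$.
- **(P2)** If $g\ne x$ is $\circ$-prime, then every $G\in L(g)$ is $\circ$-prime. Indeed, $g$ is a labeled edge or a composition of the other kind, and so is $G$.

## 3. Main Results

A *positive presentation* of a language $L$ is a sequence $G_1,G_2,\dots$ whose set of terms is $L$. The class $\mathcal{L}_{\mathcal{TTSP}}$ is *polynomial time inductively inferable from positive data* if there is an algorithm with the following behavior on every positive presentation of every $L$ in the class. After reading $G_1,\dots,G_t$, it outputs a term graph $h_t$ in time polynomial in their total size, and its outputs are

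- *consistent*: $G_1,\dots,G_t\in L(h_t)$;
- *conservative*: $h_{t+1}=h_t$ whenever $G_{t+1}\in L(h_t)$;
- *convergent*: from some point on they all equal one term graph $h$, and $L(h)=L$.

**Theorem 1:** For every nonempty alphabet $\Lambda$, the class $\mathcal{L}_{\mathcal{TTSP}}$ is polynomial time inductively inferable from positive data.

The proof uses the next lemma, known as finite thickness, together with algorithms for the two problems that follow it.

**Lemma 1:** For each TTSP graph $G$, only finitely many term graphs $g$ satisfy $G\in L(g)$.

*Proof.* By (P1), such a $g$ has at most $|G|$ edges and takes its labels from $G$. □

**Membership Problem.**
**Instance:** A term graph $g$ and a TTSP graph $G$.
**Question:** Is $G\in L(g)$?

**MINL Problem.**
**Instance:** A nonempty finite set $S$ of TTSP graphs.
**Task:** Compute a term graph $g$ that is *minimally generalized* for $S$, meaning that $S\subseteq L(g)$ and no term graph $f$ satisfies $S\subseteq L(f)\subsetneq L(g)$.

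Theorems 2 and 3 below solve both problems in polynomial time. Theorem 1 then follows by the standard argument of Angluin and Shinohara.

*Proof of Theorem 1.* If $t>1$ and $G_t\in L(h_{t-1})$, output $h_t=h_{t-1}$. Otherwise output a minimally generalized term graph for $\{G_1,\dots,G_t\}$. This algorithm is consistent and conservative. It runs in polynomial time by Theorems 2 and 3.

An abandoned hypothesis misses an example, so it is never output again. All hypotheses have $G_1$ in their language, so by Lemma 1 they stabilize at some $h$. Consistency gives $L\subseteq L(h)$. Since $h$ is minimally generalized for a subset of $L$, and $L\in\mathcal{L}_{\mathcal{TTSP}}$, we get $L=L(h)$. □

## 4. A Direct Matching Algorithm for TTSP Term Graphs

**Lemma 2:** Let $g_1,\dots,g_r$ be the $\circ$-factors of a term graph $g$, and $G_1,\dots,G_s$ those of a TTSP graph $G$. Then $G\in L(g)$ if and only if $\{1,\dots,s\}$ has a partition into nonempty blocks $B_1,\dots,B_r$ such that

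- (a) if $\circ=*$, the blocks are consecutive intervals in this order;
- (b) whenever $g_i\ne x$, we have $B_i=\{j\}$ for some $j$ with $G_j\in L(g_i)$.

*Proof.* By (1), $G\in L(g)$ means that $G=F_1\circ\cdots\circ F_r$ with $F_i\in L(g_i)$ for all $i$. By uniqueness of factors, the ways of writing $G=F_1\circ\cdots\circ F_r$ are given by the partitions satisfying (a), where $F_i$ is composed of the factors in $B_i$. If $g_i=x$, the condition $F_i\in L(g_i)$ always holds. If $g_i\neq x$, it is equivalent to the condition in (b), by (P2). □

For the time bound we quote two standard algorithms. An expression for a TTSP graph in terms of its edges, $*$ and $/\!/$ can be found in linear time [11]. A maximum matching in a bipartite graph with $v$ vertices and $e$ edges can be found in $O((v+e)\sqrt v)$ time [6].

**Theorem 2:** Whether $G\in L(g)$ can be decided in $O(|g|\,|G|^{1.5})$ time.

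*Proof.* Split $g$ into its factors, split these into theirs, and continue down to single edges. This gives a tree of fewer than $2|g|$ term graphs, including $g$, which we call the *parts* of $g$. It can be read off from an expression for $g$. Do the same for $G$.

We decide whether $H\in L(h)$ for all parts $h$ of $g$ and $H$ of $G$, in order of increasing $|h|$. The case $|h|=1$ is immediate. Otherwise $h$ has $\circ$-factors $h_1,\dots,h_r$ with $r\ge2$ for one operation $\circ$. Let $H_1,\dots,H_s$ be the $\circ$-factors of $H$. If $s<r$, the answer is no by Lemma 2. If $s\ge r$, the answers for all pairs $(h_i,H_j)$ are already known, and we test for the partition of Lemma 2 as follows.

*Series case.* Let $D(i,j)$ say that such a partition exists for $h_1,\dots,h_i$ and $H_1,\dots,H_j$. When $i=0$ or $j=0$, it holds only for $i=j=0$. Otherwise, according as the last block has one element or more,

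$$D(i,j)\iff \bigl(D(i-1,j-1)\text{ and }H_j\in L(h_i)\bigr)\ \text{ or }\ \bigl(D(i,j-1)\text{ and }h_i=x\bigr).$$

The answer is $D(r,s)$.

*Parallel case.* Form a bipartite graph by joining each index $i$ with $h_i\ne x$ to all indices $j$ with $H_j\in L(h_i)$. The partition exists exactly when some matching covers all these indices $i$ and, in addition, $s=r$ or some $h_i$ is $x$. Indeed, since $s\ge r$, the unmatched factors of $H$ can then be shared among the variables with each receiving at least one.

Either case takes $O(rs^{1.5})$ time. Over all parts, the numbers $r$ sum to at most $2|g|$ and the numbers $s$ to at most $2|G|$. The bound follows. □

## 5. A Depth-First Algorithm for Finding a Minimally Generalized Term Graph

Fix a nonempty finite set $S$ of TTSP graphs. Let $\Lambda_S$ be the set of labels occurring in $S$. Let $n$ and $N$ be the least and the greatest number of edges of a graph in $S$.

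A *context* $C$ is a term graph with one marked variable, written $\Box$. We write $C[f]$ for the result of replacing that variable with $f$. We say that $f$ *fits* $C$ if $S\subseteq L(C[f])$. This can be tested by Theorem 2. From (1) we have:

- **(P3)** If $f$ fits $C$ and $L(f)\subseteq L(f')$, then $f'$ fits $C$.

Our algorithm is the call $\mathrm{Fill}(\Box)$ of the following procedure.

> **Procedure** $\mathrm{Fill}(C)$
>
> 1. If some $a\in\Lambda_S$ fits $C$, return $a$.
> 2. If neither $x*x$ nor $x/\!/x$ fits $C$, return $x$.
> 3. Choose $\circ$ such that $x\circ x$ fits $C$. Find the largest $r$ such that the composition $x\circ\cdots\circ x$ of $r$ variables fits $C$.
> 4. For $k=1,\dots,r$ in turn, set $g_k:=\mathrm{Fill}(C_k)$, where
> $$C_k=C[\,g_1\circ\cdots\circ g_{k-1}\circ\Box\circ\underbrace{x\circ\cdots\circ x}_{r-k}\,].$$
> 5. Return $g_1\circ\cdots\circ g_r$.

The run can be viewed as rewriting one *current term graph*, which is $C[x]$ when $\mathrm{Fill}(C)$ is entered and $C[g]$ when that call returns $g$. For example, for $S=\{(a*b)/\!/c,\ (a*c*c)/\!/b/\!/b\}$ the current term graph is successively

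$$x,\qquad x/\!/x,\qquad (x*x)/\!/x,\qquad (a*x)/\!/x .$$

**Lemma 3:** The run of $\mathrm{Fill}(\Box)$ consists of fewer than $2n$ calls, and each call $\mathrm{Fill}(C)$ in it returns a term graph that fits $C$.

*Proof.* The current term graph starts as $x$. It changes only in steps 1 and 3, and only after a successful test. So its language always contains $S$, and by (P1) it has at most $n$ edges. The largest $r$ in step 3 exists, also by (P1). That step adds $r-1\ge1$ edges and gives rise to $r\le2(r-1)$ calls. Hence there are at most $1+2(n-1)$ calls. □

**Lemma 4:** Suppose that a call $\mathrm{Fill}(C)$ in this run returns $g$. If $f$ fits $C$ and $L(f)\subseteq L(g)$, then $f=g$.

*Proof.* We argue by induction, assuming the lemma for the calls made by $\mathrm{Fill}(C)$.

If the call returns in step 1, then $L(f)=\{a\}$, so $f=a$. Suppose that it returns in step 2. Then $f$ is not a labeled edge, by (P1) and the failure of step 1. Nor is $f$ of the form $f'\circ f''$, since $x\circ x$ would then fit $C$ by (P3). So $f=x$.

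Now suppose that the call returns $g=g_1\circ\cdots\circ g_r$ in step 5. A term graph that fits $C$ has at most $r$ $\circ$-factors, because by (P3) it still fits when each factor is replaced with $x$. As $g$ fits $C$ by Lemma 3, the $g_i$ are therefore $\circ$-prime. Likewise, $f$ has at most $r$ $\circ$-factors. Turning the variables of $f$ into labeled edges gives a member of $L(g)$, so $f$ has at least $r$ $\circ$-factors by Lemma 2. Thus $f=f_1\circ\cdots\circ f_r$ with all $f_i$ $\circ$-prime.

We show that $f_k=g_k$ for $k=1,\dots,r$ in turn, reordering the $f_i$ if $\circ=/\!/$. Assume that $f_i=g_i$ for all $i<k$.

*Claim.* $L(f_j)\subseteq L(g_k)$ for some $j\ge k$, where $j=k$ if $\circ=*$.

*Proof of Claim.* If $g_k=x$, take $j=k$. Otherwise choose, for every $i$, a $\circ$-prime graph $F_i\in L(f_i)$ such that

$$F_i\in L(g_k)\ \Longrightarrow\ L(f_i)\subseteq L(g_k). \tag{2}$$

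This is possible in both of the following cases.

- If $f_i\ne x$, all members of $L(f_i)$ are $\circ$-prime by (P2). Take one outside $L(g_k)$ if there is one, and any member otherwise.
- If $f_i=x$, fix $a\in\Lambda$. Take $F_i=a$ unless $g_k=a$, in which case take whichever of $a*a$ and $a/\!/a$ is $\circ$-prime. Since $g_k\neq x$, we have $F_i\notin L(g_k)$.

The graph $F_1\circ\cdots\circ F_r$ lies in $L(f)\subseteq L(g)$ and has exactly $r$ $\circ$-factors. So all blocks in Lemma 2 are singletons. That is, there is a permutation $\pi$, equal to the identity if $\circ=*$, such that $F_{\pi(i)}\in L(g_i)$ for all $i$. By (2),

$$L(g_i)\subseteq L(g_k)\ \Longrightarrow\ L(f_{\pi(i)})\subseteq L(g_k). \tag{3}$$

If $\circ=*$, the Claim is (3) with $i=k$. If $\circ=/\!/$, let $I=\{i\le k\mid L(g_i)\subseteq L(g_k)\}$, and note that $k\in I$. Suppose that the Claim fails. For $i\in I$, (3) then forces $\pi(i)<k$, so $f_{\pi(i)}=g_{\pi(i)}$ and $\pi(i)\in I$. Thus $\pi$ maps $I$ injectively into $I\setminus\{k\}$, which is impossible. (*End of Proof of Claim*)

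After exchanging $f_j$ and $f_k$, we have $L(f_k)\subseteq L(g_k)$. Moreover,

$$L(f)\subseteq L(g_1\circ\cdots\circ g_{k-1}\circ f_k\circ x\circ\cdots\circ x),$$

so $f_k$ fits $C_k$ by (P3). The induction hypothesis for $\mathrm{Fill}(C_k)$ gives $f_k=g_k$, as required. □

**Theorem 3:** $\mathrm{Fill}(\Box)$ computes a minimally generalized term graph for $S$ in $O(|\Lambda_S|\,|S|\,n^2N^{1.5})$ time.

*Proof.* A term graph $f$ fits $\Box$ exactly when $S\subseteq L(f)$. So correctness is the case $C=\Box$ of Lemmas 3 and 4.

Steps 1 and 2 make at most $|\Lambda_S|+2$ tests per call. By (P3), step 3 can find $r$ by adding variables until a test first fails. This takes at most $r$ tests, which we charge to the $r$ calls in step 4. By Lemma 3 there are $O(|\Lambda_S|\,n)$ tests in all. Each concerns a term graph with at most $n+1$ edges, and so takes $O(|S|\,nN^{1.5})$ time by Theorem 2. □

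## 6. Conclusion

We have reproved the theorem of Takami et al. [10] directly from the factorization of TTSP graphs. One lemma on factors gives both the matching algorithm and the minimality of the pattern found by depth-first refinement. The argument never needs a label that is absent from the sample. It therefore covers finite alphabets, including the case of unlabeled graphs, along with the infinite alphabets treated in [10, Sect. 5].

A natural next question is whether the same order of refinement removes the infinite alphabet assumption for the unordered term trees of [9]. Another is how far the method extends to patterns with repeated variables, which have been studied for strings in [5].
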